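\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\sos}{\Sigma_{n,2d}}
\newcommand{\D}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Sums of squares by linear algebra]{Sums of squares in polynomial time, by linear algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
G\"artner, Magron, and Vallentin proved that polynomial time suffices to decide
weak membership in the sum-of-squares cone and to approximate a nearest sum of
squares. We obtain both results from one short iteration on Gram matrices. The
analysis is elementary, including the bounds on the bit sizes. The only
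algorithmic result it quotes is that rational matrices can be inverted in
polynomial time.
\end{abstract}

\maketitle

\section{Introduction}

Consider a form $p$ of degree $2d$ in the variables $x = (x_1, \ldots, x_n)$.
This paper is about the number of bit operations needed to answer the following
question up to a prescribed error:

\smallskip

\textit{Is $p$ equal to $q_1^2 + \cdots + q_m^2$ for some real forms
$q_1, \ldots, q_m$ of degree $d$?}

\smallskip

The forms for which the answer is yes make up the \emph{sum-of-squares cone}
$\sos$. Inhomogeneous polynomials are covered by homogenization. To exclude
trivial cases we take $n \geq 2$ and $d \geq 1$. Neither $n$ nor $d$ is fixed.

A form $p = \sum_{|\gamma| = 2d} p_\gamma x^\gamma$ is encoded by the list of
all its coefficients, and $\|p\|$ is the Euclidean norm of this list. We write
\[
N = \binom{n+d-1}{d}
\]
for the number of monomials of degree $d$. The list has between $N$ and $N^2$
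entries, and $n, d \leq N$. Hence the length of the input bounds $n$, $d$,
and~$N$.

In the \emph{weak membership problem} for $\sos$, in the sense of Gr\"otschel,
Lov\'asz, and Schrijver \cite{GLS}, one receives a rational form $p$ and a
rational $\epsilon > 0$, and has to return a true statement from this list:
\begin{enumerate}
\item some $q \in \sos$ satisfies $\|p - q\| \leq \epsilon$;
\item some $q \notin \sos$ satisfies $\|p - q\| \leq \epsilon$.
\end{enumerate}

We give a new proof of the two main theorems of G\"artner, Magron, and
Vallentin \cite{GMV}. The first concerns this decision problem.

\begin{theorem}[{\cite[Theorem 1.1]{GMV}}]
\label{th:membership}
There is a Turing machine which solves the weak membership problem for $\sos$
in time polynomial in the bit size of $p$ and $\epsilon$.
\end{theorem}

The second concerns certificates, given as Gram matrices \cite{CLR}. Let
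$\Sym^N$ be the space of real symmetric matrices indexed by the exponents
$\alpha \in \N^n$ with $|\alpha| = d$. For $X \in \Sym^N$ put
\[
p_X = \sum_{\alpha, \beta} X_{\alpha,\beta} \, x^{\alpha + \beta}.
\]
The linear map $X \mapsto p_X$ sends $vv^{\sf T}$ to
$(\sum_\alpha v_\alpha x^\alpha)^2$. So $\sos = \{p_A : A \succeq 0\}$, where
$A \succeq 0$ means that $A$ is positive semidefinite. We write $A \succ 0$ if
$A$ is positive definite, and $\sigma$ for the uniform probability measure on
the sphere $S^{n-1}$.

\begin{theorem}[{\cite[Theorem 1.2]{GMV}}]
\label{th:projection}
There is a polynomial-time algorithm which, given a rational form $p$ with
$\int p \, \D\sigma = 1$ and a rational $\epsilon > 0$, returns a rational
matrix $A \succ 0$ with
\[
\|p - p_A\| \leq
\min\Big\{ \|p - q\| : q \in \sos, \; \int q \, \D\sigma = 1 \Big\} + \epsilon.
\]
\end{theorem}

\subsection{Structure of the paper}

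Both theorems follow in a few lines, in Sections~\ref{sec:membership}
and~\ref{sec:projection}, once we can approximately minimize $\|p - p_A\|$ over
all $A \succ 0$.

We do this with a logarithmic barrier. The analysis is short because the
problem has no equality constraints. We may start at the identity matrix, and
we may round each iterate \emph{upward} in the semidefinite order. Such a
rounding preserves positive definiteness and can only lower the barrier
$-\ln\det A$. We therefore never have to estimate a smallest eigenvalue or to
find a ball inside a cone.

Section~\ref{sec:fine-print} describes the arithmetic and the rounding.
Section~\ref{sec:preparation} proves three lemmas and then gives the algorithm.

\subsection{Related work}

The proof in \cite{GMV} works with a compact section of $\sos$. It takes inner
and outer balls from Blekherman's results on Loewner--John ellipsoids
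\cite{Blekherman}, and changes norms by means of spherical harmonics and a
reverse H\"older inequality. It then applies two consequences of the ellipsoid
method: the equivalence of weak optimization and weak separation \cite{GLS},
and the polynomial-time solvability of semidefinite programs for which such
balls are known. None of these results is used here.

O'Donnell \cite{ODonnell} showed that sum-of-squares certificates for
constrained problems may need exponentially many bits. Raghavendra and Weitz
\cite{RW} ruled this out in many cases, by integrating a certificate against a
measure to bound the trace of its Gram matrix. See also Gribling, Polak, and
Slot \cite{GPS} and \cite[Lemma 5.1]{GMV}. Lemma~\ref{lem:trace} is the idea of
\cite{RW} for the density $e^{-x_1 - \cdots - x_n}$ on the positive orthant.
With this choice, the classical factorization of the Pascal matrix \cite{ES}
replaces the estimate of the eigenvalues of the moment matrix. One could feed
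such a trace bound into the ellipsoid method, or approach
Theorem~\ref{th:membership} through the dual cone with the reduction of
Friedland and Lim \cite{FL}. Either way, the ellipsoid method and its
finite-precision analysis would remain part of the proof.

Our iteration belongs to a well-known family. Counting steps by a fixed drop in
a potential, and finding the drop by moving toward an optimal point, go back to
Karmarkar \cite{Karmarkar}. The barrier $-\ln\det$, its local norm, and damped
steps are taken from Nesterov and Nemirovskii \cite{NN}. The two nested loops
are those of long-step barrier methods, such as the one of Anstreicher, den
Hertog, Roos, and Terlaky \cite{AHRT} for quadratic programs.

De Klerk and Vallentin \cite{dKV} analyzed an interior-point method for
semidefinite programs in the Turing model, also rounding after every step. They
use the theory of self-concordance, a first phase to reach the central path,
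and a bound on the dual central path to choose the precision. We need none of
the three. Our upward rounding resembles the slight enlargement of rounded
ellipsoids in \cite[Chapter 3]{GLS}.

\section{Fine print of rational arithmetic}
\label{sec:fine-print}

We quote one fact, which is Edmonds' analysis of Gaussian elimination
\cite{Edmonds}; see also \cite[Theorem 3.3 and Corollary 3.3a]{Schrijver}.

\begin{theorem}
\label{th:gauss}
The inverse of a nonsingular rational matrix can be computed in time polynomial
in the bit size of the matrix.
\end{theorem}

Since we invert repeatedly, we have to round in between. For $X \in \Sym^N$ and
$\eta > 0$, let $\lceil X \rceil_\eta$ be the matrix obtained by rounding each
entry of $X$ down to an integer multiple of $\eta$ and then adding $N \eta I$.
The first operation changes every entry by at most $\eta$, so its error has
operator norm at most $N\eta$. Moreover, the triangle inequality gives
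\begin{equation}
\label{eq:upper}
\|p_Y\| \leq \sum_{\alpha,\beta} |Y_{\alpha,\beta}|
\qquad \text{for all } Y \in \Sym^N.
\end{equation}
Consequently,
\begin{equation}
\label{eq:rounding}
\lceil X \rceil_\eta - X \succeq 0
\qquad \text{and} \qquad
\|p_{\lceil X \rceil_\eta} - p_X\| \leq 2N^2\eta.
\end{equation}

\section{Preparation}
\label{sec:preparation}

\subsection{The trace of a Gram matrix}

Put $M = N \cdot (2d)!$, an integer with $O(N \log N)$ bits. For multi-indices
we write $\alpha! = \prod_i \alpha_i!$ and
$\binom{\alpha}{\kappa} = \prod_i \binom{\alpha_i}{\kappa_i}$.

\begin{lemma}
\label{lem:trace}
If $A \succeq 0$, then $\Tr A \leq M \|p_A\|$.
\end{lemma}

\begin{proof}
For $\kappa \in \N^n$ let $v_\kappa \in \R^N$ have the entries
$\alpha! \binom{\alpha}{\kappa}$, where $|\alpha| = d$. Vandermonde's identity,
applied in each coordinate, gives
$(\alpha+\beta)! = \alpha! \, \beta! \sum_\kappa \binom{\alpha}{\kappa}\binom{\beta}{\kappa}$.
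Therefore
\[
\sum_{|\gamma| = 2d} \gamma! \, (p_A)_\gamma
= \sum_{\alpha,\beta} (\alpha+\beta)! \, A_{\alpha,\beta}
= \sum_{\kappa} v_\kappa^{\sf T} A v_\kappa .
\]
All terms on the right are nonnegative, and a term with $|\kappa| = d$ equals
$(\kappa!)^2 A_{\kappa,\kappa}$. So the right side is at least $\Tr A$. The left
side has at most $N^2$ terms, and $\gamma! \leq (2d)!$. By the Cauchy--Schwarz
inequality it is at most $M \|p_A\|$.
\end{proof}

\subsection{A potential function}
\label{ssec:potential}

Fix a form $p$ with $\|p\| \leq 1$. Its distance
$\delta = \dist(p, \sos)$ from the cone is at most $1$. The function
\[
f(X) = \|p - p_X\|^2 - \delta^2
\]
is convex on $\Sym^N$, and its infimum over all $X \succeq 0$ is zero. For
$t \geq 1$ and $A \succ 0$ define the \emph{potential}
\[
\Phi_t(A) = t f(A) - \ln\det A + C,
\qquad \text{where } C = N^2 + 1 + N \lceil \log_2 M \rceil .
\]
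It is used only in the analysis and is never computed.

\begin{lemma}
\label{lem:potential}
We have $\Phi_t(A) \geq \|p - p_A\|$.
\end{lemma}

\begin{proof}
Let $u = \|p - p_A\|$. Then $t f(A) \geq f(A) \geq u^2 - 1$. By
Lemma~\ref{lem:trace}, every eigenvalue of $A$ is at most
$M(1+u) \leq M e^u$, so $\ln\det A \leq N \ln M + Nu$. Hence
\[
\Phi_t(A) \geq u^2 - Nu + N^2 = (u - N)^2 + Nu \geq u. \qedhere
\]
\end{proof}

\subsection{Decreasing the potential}
\label{ssec:step}

Fix $t \geq 1$ and $A \succ 0$. For $X \in \Sym^N$ let $\|X\|_A$ be the
Frobenius norm of $A^{-1/2} X A^{-1/2}$. If $\lambda_1, \ldots, \lambda_N$ are
the eigenvalues of the latter matrix, then
\begin{equation}
\label{eq:eigenvalues}
\Tr(A^{-1}X) = \sum_i \lambda_i,
\qquad
\|X\|_A^2 = \Tr(A^{-1}XA^{-1}X) = \sum_i \lambda_i^2 .
\end{equation}
We model the difference $\Phi_t(A+X) - \Phi_t(A)$ by
\[
Q(X) = t f(A+X) - t f(A) - \Tr(A^{-1}X) + \|X\|_A^2 .
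\]
This is a linear form in $X$ plus the positive definite quadratic form
$t\|p_X\|^2 + \|X\|_A^2$. So $Q$ has a unique minimizer $D = D(A,t)$ in
$\Sym^N$. We call $g = g(A,t) = -Q(D)$ the \emph{gain}.

The unknown number $\delta$ cancels in $Q$. For rational $p$, $A$, and $t$, one
finds $D$ and $g$ exactly by inverting $A$ and solving the nonsingular linear
system $\nabla Q = 0$. By Theorem~\ref{th:gauss} this takes time polynomial in
the bit size of $p$, $A$, and~$t$.

\begin{lemma}
\label{lem:step}
\textup{(a)} If $t f(A) > 2N$, then $g \geq 1/4$.

\textup{(b)} If $g \geq 1/4$, then $A' = A + D/(4g)$ is positive definite and
$\Phi_t(A') \leq \Phi_t(A) - 1/4$.
\end{lemma}

\begin{proof}
(a) Choose $B \succeq 0$ with $t f(B) \leq t f(A) - 2N$, and put
$\tau = \Tr(A^{-1}B) + N \geq 1$. The Frobenius norm of a positive semidefinite
matrix is at most its trace, so
$\|B - A\|_A \leq \|B\|_A + \|A\|_A \leq \tau$. For $s = 1/(2\tau) \leq 1$, the
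convexity of $f$ gives
\[
-g \leq Q\big(s(B-A)\big)
\leq -2Ns - s\big(\Tr(A^{-1}B) - N\big) + s^2\tau^2
= -s\tau + s^2\tau^2 = -\tfrac14 .
\]

(b) The parabola $s \mapsto Q(sD)$ vanishes at $s = 0$ and takes its minimum
$-g$ at $s = 1$. Hence $Q(sD) = g(s^2 - 2s)$, and comparing the coefficients of
$s^2$ shows that $\|D\|_A^2 \leq g$. For $s = 1/(4g) \leq 1$ and $X = sD$ we
obtain
\[
Q(X) \leq -gs = -\tfrac14
\qquad \text{and} \qquad
\|X\|_A^2 \leq gs^2 \leq \tfrac14 .
\]
So the eigenvalues in~\eqref{eq:eigenvalues} satisfy $|\lambda_i| \leq 1/2$,
and $A + X \succ 0$. Since $\ln(1+\lambda) \geq \lambda - \lambda^2$ for
$|\lambda| \leq 1/2$, we conclude that
\[
\Phi_t(A+X) - \Phi_t(A) = t f(A+X) - t f(A) - \sum_i \ln(1+\lambda_i)
\leq Q(X) \leq -\tfrac14 . \qedhere
\]
\end{proof}

\subsection{Polynomial-time approximation of a nearest sum of squares}

\begin{theorem}
\label{th:nearest}
Given a rational form $p$ of degree $2d$ and a rational $\epsilon > 0$, one can
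compute in polynomial time a rational matrix $A \succ 0$ with
\[
\|p - p_A\| \leq \dist(p, \sos) + \epsilon .
\]
\end{theorem}

\begin{proof}
We may assume $\|p\| \leq 1$: divide $p$ and $\epsilon$ by
$1 + \sum_\gamma |p_\gamma|$, and multiply the output by the same number. Let
$k \geq 0$ be the least integer with $2^k \epsilon^2 \geq 2N$, and put
\[
U = (N+1)^2 + C + 2Nk,
\qquad
\eta = \frac{1}{48 N^2 U 2^k}.
\]
The values of $k$ and $U$ are bounded by a polynomial in the length of the
input. The algorithm is the following.

\begin{quote}
Set $A \leftarrow I$.\\
For $t = 1, 2, 4, \ldots, 2^k$:\\
\hspace*{2em} while $g(A,t) \geq \frac14$, set
$\displaystyle A \leftarrow \Big\lceil A + \frac{D(A,t)}{4\, g(A,t)} \Big\rceil_\eta$.\\
Return $A$.
\end{quote}

\emph{Number of updates.} We show by induction that $A \succ 0$ and
$\Phi_t(A) \leq U$ at all times, and that every update of $A$ lowers the
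potential by at least $1/8$.

At the start, $\Phi_1(I) \leq (N+1)^2 + C$ by~\eqref{eq:upper}. The parameter
$t$ is doubled only when $g < 1/4$. By Lemma~\ref{lem:step}(a), a doubling
raises the potential by $t f(A) \leq 2N$. So the $k$ doublings cannot take it
above $U$.

In an update, Lemma~\ref{lem:step}(b) shows that passing from $A$ to the
unrounded matrix $A' \succ 0$ lowers the potential by at least $1/4$. In
particular, $\|p - p_{A'}\| \leq U$ by Lemma~\ref{lem:potential}.
By~\eqref{eq:rounding}, rounding $A'$ keeps it positive definite, does not
decrease its determinant, and moves $p_{A'}$ by at most
$\rho = 2N^2\eta \leq U$. It therefore raises the potential by at most
\[
t\,(2U\rho + \rho^2) \leq 2^k \cdot 3U\rho = \tfrac18 .
\]
This completes the induction. The potential is nonnegative by
Lemma~\ref{lem:potential}, while its initial value and all its increases add up
to at most $U$. Hence there are at most $8U$ updates.

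\emph{Bit size.} The entries of every iterate $A$ are integer multiples of
$\eta$. By Lemmas~\ref{lem:trace} and~\ref{lem:potential}, their absolute
values are at most $\Tr A \leq M(1+U)$. So one polynomial bounds the bit sizes
of all iterates. By Section~\ref{ssec:step}, every test and every update then
takes polynomial time.

\emph{Accuracy.} At the end, $g(A,2^k) < 1/4$. Lemma~\ref{lem:step}(a) gives
$f(A) \leq 2N/2^k \leq \epsilon^2$, and thus
$\|p - p_A\| \leq \sqrt{\delta^2 + \epsilon^2} \leq \delta + \epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{th:membership}}
\label{sec:membership}

Compute $A$ by Theorem~\ref{th:nearest}, and test the inequality
$\|p - p_A\|^2 \leq \epsilon^2$ between rational numbers. If it holds, then
statement~(1) is true with $q = p_A$. If it fails, then $\dist(p,\sos) > 0$. In
this case $p \notin \sos$, and statement~(2) is true with $q = p$. \qed

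\section{Proof of Theorem~\ref{th:projection}}
\label{sec:projection}

The minimum in Theorem~\ref{th:projection} is taken over a subset of $\sos$, so
it is at least $\dist(p,\sos)$. Hence the matrix given by
Theorem~\ref{th:nearest} has the required property. \qed

\begin{remark}
Theorem~\ref{th:projection} does not ask that $p_A$ have integral $1$, but the
semidefinite program used for it in \cite{GMV} has this constraint. It can be
met here too.

Let $\ell(q) = \int q \, \D\sigma$. By \cite{Folland},
\[
\ell(x^{2\alpha}) = \frac{\prod_i (2\alpha_i - 1)!!}{n(n+2)\cdots(n+2d-2)} \leq 1
\qquad \text{for } |\alpha| = d,
\]
and $\ell$ vanishes on the other monomials of degree $2d$. Let $\mu$ be the
minimum in Theorem~\ref{th:projection}. Taking $q = (\sum_i x_i^2)^d$ shows
that $\mu \leq \|p\| + n^d$. Assume $\epsilon \leq 1$, and put
$R = 2\sum_\gamma |p_\gamma| + n^d + 1$ and $K = 4R^2/\epsilon$.

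The proof of Theorem~\ref{th:nearest} uses only two properties of the rational
linear map $X \mapsto p_X$, namely \eqref{eq:upper} and Lemma~\ref{lem:trace}.
The map $X \mapsto (p_X, K\ell(p_X))/(K+1)$ has both, with $(K+1)M$ in place of
$M$. Run the algorithm for this map, with target $(p,K)/(K+1)$ and accuracy
$\epsilon/(2K+2)$. It returns $A \succ 0$ such that $c = \ell(p_A)$ satisfies
\[
\|p - p_A\|^2 + K^2(1-c)^2 \leq (\mu + \epsilon/2)^2 .
\]
Then $\|p_A\| \leq R$ and $|1 - c| \leq R/K \leq 1/2$, so
$\|p_{A/c} - p_A\| \leq 2R^2/K = \epsilon/2$. Thus $A/c$ satisfies the
inequality of Theorem~\ref{th:projection}, and $\ell(p_{A/c}) = 1$.
\end{remark}

\end{document}
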